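# Is clustering advantageous for every object in statistical ill-posed linear inverse problems?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When many ill-posed problems share one operator, similar objects can be clustered and recovered together. The existing theory measures the benefit by the error averaged over all objects, which says little about members of rare classes. We study the risk of each object separately. One observes $X_m=Af_m+\delta\xi_m$, $m=1,\dots,M$, where $A$ has degree of ill-posedness $\gamma$. Suppose that an object has smoothness $r$ and belongs to an unknown class of $N\le M/2$ equal objects, while all the others are arbitrary. We show that its minimax risk is of order
$$\min\Big\{(\delta^2)^{\frac{2r}{2r+2\gamma+1}},\ (\delta^2/N)^{\frac{2r}{2r+2\gamma+1}}+\big(\delta^2\ln(eM/N)\big)^{\frac{2r}{2r+2\gamma}}\Big\}.$$
One estimator attains this rate for all objects at once, without knowing the class sizes. If $r$ is unknown, $\ln(1/\delta)$ has to be added to the logarithm, and this price is unavoidable. The estimator can be tuned so that, asymptotically, no object loses more than an arbitrarily small fraction of its stand-alone minimax accuracy. In contrast, the penalized $K$-means estimator that is minimax on average can be inconsistent for a rare class.

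## 1 Introduction

Consider $M$ ill-posed linear equations with a common operator $A$ and noisy right-hand sides. If some of the unknown objects coincide, averaging their images before inversion reduces the noise. The groups are not known and have to be found from the same data.

Such a procedure is usually judged by its average error. In medical imaging, however, the objects are patients or voxels, and those that matter most may be rare. A method can be accurate on average and still fail on all of them. This conflict between the ensemble and the individual is an old theme in shrinkage estimation [9].

Rajapakshage and Pensky [19], following Klopp et al. [12], determined the minimax average error. Suppose that the objects have smoothness $r$ and form $K\ge2$ classes, the degree of ill-posedness is $\gamma$, and the noise level $\delta$ satisfies $\ln M\asymp\ln(1/\delta)$. Then this error is of order
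$$(\delta^2K/M)^{\frac{2r}{2r+2\gamma+1}}+(\delta^2\ln K)^{\frac{2r}{2r+2\gamma}}. \tag{1.1}$$

Individual risks have been studied for direct observations of $d$-dimensional means with noise variance $\sigma^2$. The closest results are those of Marienwald, Fermanian and Blanchard [16] and Blanchard, Fermanian and Marienwald [1], who allow an arbitrary configuration of means. Their methods are fast and do not require Gaussian noise. They rely on estimated distances between the means, and their bounds contain a term of order at least $\sigma^2\sqrt d$. Other individual bounds concern tasks of which all but a fraction are related, or which form separated clusters [8, 20]. In list-decodable estimation, $\sigma^2\ln(M/N)$ is the best squared error for a Gaussian component of weight $N/M$ when the sample size is unrestricted [5]. We know of no result that gives the individual minimax rate for a minority class of arbitrary size, in either the direct or the inverse problem.

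Specifically, let $A:\mathcal H_1\to\mathcal H_2$ be a known bounded linear operator between Hilbert spaces. One observes
$$X_m=Af_m+\delta\xi_m,\qquad m=1,\dots,M, \tag{1.2}$$
where the $\xi_m$ are independent Gaussian white noises and $\delta\le1/2$ is known. We ask how well $f_m$ can be recovered if it is one of $N$ equal functions and nothing is assumed about the other $M-N$. These need not be smooth or form classes, and they may be placed so as to hide the class of $f_m$.

The answer is that $f_m$ can be recovered at the rate (1.1) with $K=M/N$, as if the whole population consisted of classes of its own size. If that rate is worse than the rate without clustering, the latter is attained instead. Behind this is a bound of order $\sigma^2\{d/N+\ln(eM/N)\}$ for the direct problem, in which the term $\sigma^2\sqrt d$ is absent. We also obtain sharp constants for classes that are not too large, and the exact order of the price of unknown smoothness. For the estimator of [19], we show that $\ln(M/N)$ deteriorates to at least $M/N$.

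Our estimator does not select a partition. It keeps a weight for every possible cluster, and each object redistributes weight only among the clusters that contain it. This update is the "specialists" rule of Freund et al. [11]. Specialists indexed by all subsets of rounds appear in [13], and the rule was used for known subgroups in [2]. We combine it with the risk bound of Leung and Barron [15] and with blockwise Stein shrinkage as in [4].

Section 2 gives the assumptions and the estimator. Section 3 contains the oracle inequalities, the upper and lower bounds, and the comparison with other procedures. Section 4 concludes, and all proofs are in Section 5.

## 2 Assumptions and estimation

### 2.1 Notations

We write $[M]=\{1,\dots,M\}$, $x_+=\max(x,0)$ and $\ln_+x=(\ln x)_+$. The unit mass at a point $g$ is denoted by $D_g$. Euclidean and Hilbert space norms are both denoted by $\|\cdot\|$. Positive constants $C$ and $c$, and those implicit in $\asymp$, may depend on the operator, the smoothness class and the tuning parameter $\eta$ below. They never depend on $m$, $M$, $N$ or $\delta$.

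### 2.2 Reduction to the sequence model

Let $\{\phi_j\}$ be an orthonormal basis of $\mathcal H_1$. We assume that there are $\psi_j\in\mathcal H_2$ and numbers $0<\nu_1\le\nu_2\le\cdots\to\infty$ such that, for all $j$ and all finite sequences $(a_j)$,
$$A^*\psi_j=\nu_j^{-1}\phi_j,\qquad \Big\|\sum_ja_j\psi_j\Big\|^2\le C_\psi^2\sum_ja_j^2,\qquad \|A\phi_j\|\le C_A\nu_j^{-1}. \tag{2.1}$$
These conditions follow from the wavelet–vaguelette decomposition [6] assumed in [19]. For the singular value decomposition (SVD) they hold with $C_\psi=C_A=1$.

Put $\theta_{j,m}=\langle f_m,\phi_j\rangle$ and $\sigma=C_\psi\delta$. Then
$$Y_{j,m}:=\langle X_m,\psi_j\rangle=\nu_j^{-1}\theta_{j,m}+\delta E_{j,m}. \tag{2.2}$$
The errors are centered Gaussian and independent across $m$. For each $m$, any finite set of the $\delta E_{j,m}$ has a known covariance matrix bounded by $\sigma^2I$.

### 2.3 Assumptions

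The oracle inequalities require nothing further. For the rates we use the ball
$$\mathcal S(r,\mathcal A)=\Big\{\sum_j\theta_j\phi_j:\ \sum_jj^{2r}\theta_j^2\le\mathcal A^2\Big\},\qquad r>0,$$
and the growth condition
$$\aleph_1j^\gamma e^{\alpha j^\beta}\le\nu_j\le\aleph_2j^\gamma e^{\alpha j^\beta}. \tag{2.3}$$
The *moderately ill-posed* case is $\alpha=0$, $\gamma>0$. The *severely ill-posed* case is $\alpha,\beta>0$, $\gamma\ge0$.

Let $\mathcal F_m(r,N)$ be the set of all $(f_1,\dots,f_M)\in\mathcal H_1^M$ such that
$$f_m\in\mathcal S(r,\mathcal A),\qquad |\{i: f_i=f_m\}|\ge N.$$
For an estimator $\tilde f_m$ based on all the data, the maximal and minimax *individual* risks are
$$R(\tilde f_m;r,N)=\sup_{\mathcal F_m(r,N)}\mathbb E\|\tilde f_m-f_m\|^2,\qquad R_{\min}(r,N)=\inf_{\tilde f_m}R(\tilde f_m;r,N).$$
Let $P(\delta)$ be the minimax risk over $\mathcal S(r,\mathcal A)$ when $M=1$. This is the risk without clustering. An oracle who knows the $N$ members of the class has minimax risk $P(\delta/\sqrt N)$.

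### 2.4 Clustering and estimation

We first describe a procedure for independent vectors $y_m\sim\mathcal N(\mu_m,\sigma^2I_d)$, $m\in[M]$. It has parameters $\eta\in(0,1/4]$ and $p\in(0,1/2]$. Put $T=4\sigma^2/\eta$. For a finitely supported probability measure $\pi$ on $\mathbb R^d$, define
$$Z(\pi,v)=\int e^{-\|v-g\|^2/T}\pi(dg),\qquad \mathrm{Agg}(\pi,v)=\frac1{Z(\pi,v)}\int g\,e^{-\|v-g\|^2/T}\pi(dg).$$

**Splitting.** As in [17], we use randomization to turn $y_m$ into three independent vectors
$$u_m\sim\mathcal N\Big(\mu_m,\frac{\sigma^2}{1-2\eta}I_d\Big),\qquad v_m,\ v_m'\sim\mathcal N\Big(\mu_m,\frac{\sigma^2}{\eta}I_d\Big).$$
This is possible because $(1-2\eta)u_m+\eta v_m+\eta v_m'$ is a sufficient statistic with the same law as $y_m$. One draws the triple from its conditional law given this statistic.

**Cluster averages.** For each nonempty $S\subseteq[M]$, let $\bar u_S$ and $\bar\mu_S$ be the averages of $u_i$ and $\mu_i$ over $i\in S$. Let $g_S$ be the James–Stein estimator
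$$g_S=\Big(1-\frac{(d-2)_+s_S^2}{\|\bar u_S\|^2}\Big)\bar u_S,\qquad s_S^2=\frac{\sigma^2}{(1-2\eta)|S|}.$$

**First pass.** Start with the weights $w_1(S)=\frac12\binom M{|S|}^{-2}$. For $m=1,\dots,M$, set
$$\pi_m=\frac{\sum_{S\ni m}w_m(S)D_{g_S}}{\sum_{S\ni m}w_m(S)},\qquad \tilde\mu_m=\mathrm{Agg}(\pi_m,v_m),$$
and update
$$w_{m+1}(S)=\begin{cases}w_m(S)\,e^{-\|v_m-g_S\|^2/T}\big/Z(\pi_m,v_m),& m\in S,\\ w_m(S),& m\notin S.\end{cases} \tag{2.4}$$

**Second pass.** For each $m$, set
$$\pi_m'=(1-p)D_0+\frac p2D_{g_{\{m\}}}+\frac p{2M}\sum_{i=1}^MD_{\tilde\mu_i},\qquad \hat\mu_m=\mathrm{Agg}(\pi_m',v_m'). \tag{2.5}$$

Selecting one cluster of size $N$ costs about $\ln\binom MN$. In the first pass, the $N$ members of a class pay this cost jointly, since no outsider can alter the weight of their cluster. The second pass lets every object use the estimates obtained by the others.

We now return to (2.2). Let $b_l=\nu_1^2(1+\eta)^l$, choose $\Lambda\ge\nu_1^2$, and put
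$$B_l=\{j:\ b_{l-1}\le\nu_j^2<b_l\},\qquad p_l=\tfrac12\min\{1,(\Lambda/b_l)^2\},\qquad l\ge1.$$
For each nonempty block $B_l$, add independent Gaussian noise to the vectors $(Y_{j,m})_{j\in B_l}$ so that their covariance becomes $\sigma^2I$. Apply the procedure above with $d=|B_l|$ and $p=p_l$, and denote its output by $(\hat\mu_{j,m})_{j\in B_l}$. The estimator is
$$\hat f_m=\sum_j\nu_j\hat\mu_{j,m}\phi_j. \tag{2.6}$$

**Remark 1 (Randomization).** Replacing $\hat f_m$ by its conditional expectation given the data removes the randomization. By Jensen's inequality, this preserves every upper bound below.

## 3 Estimation error

### 3.1 The oracle inequalities

Define $H_m(S)=\ln(eM/|S|)$ for $S\ne\{m\}$, and $H_m(\{m\})=1$.

**Theorem 1.** *Let $\mu_1,\dots,\mu_M\in\mathbb R^d$ be arbitrary. For every nonempty $S\subseteq[M]$,*
$$\sum_{i\in S}\mathbb E\|\tilde\mu_i-\mu_i\|^2\le\sum_{i\in S}\mathbb E\|g_S-\mu_i\|^2+T\ln\Big[2\binom M{|S|}^2\Big]. \tag{3.1}$$
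*For every $m$, every nonempty $S$ and every $\lambda\in[0,1]$,*
$$\begin{aligned}\mathbb E\|\hat\mu_m-\mu_m\|^2\le{}&(1+6\eta)\Big[(1-\lambda)^2\|\mu_m\|^2+\frac{\lambda^2\sigma^2d}{|S|}\Big]+\frac3{\eta|S|}\sum_{i\in S}\|\mu_i-\mu_m\|^2\\&+\frac{20\sigma^2}\eta\Big[H_m(S)+\ln\frac1p\Big].\end{aligned} \tag{3.2}$$
*In addition,*
$$\mathbb E\|\hat\mu_m-\mu_m\|^2\le\|\mu_m\|^2+8\sigma^2p/\eta. \tag{3.3}$$

If $\mu_m$ is one of $N$ equal means, then (3.2) with $\lambda=1$ and $p=1/2$ gives
$$\mathbb E\|\hat\mu_m-\mu_m\|^2\le(1+6\eta)\frac{\sigma^2d}N+\frac{40\sigma^2}{\eta}\ln\frac{eM}N .$$
Summing over a population of $K$ classes yields the order $\sigma^2\{Kd+M\ln(eK)\}$, familiar from [12, 19]. Theorem 1 shows that this total can be divided so that every object pays only its own share.

**Theorem 2.** *Let (2.1) hold and let $f_1,\dots,f_M\in\mathcal H_1$ be arbitrary. Take any $m$, any nonempty $S\subseteq[M]$ and any integer $L\ge1$. Let $\lambda_j\in[0,1]$ be constant on each block and vanish on all blocks after the one containing $L$. Then*
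$$\begin{aligned}\mathbb E\|\hat f_m-f_m\|^2\le{}&(1+9\eta)\sum_j\Big[(1-\lambda_j)^2\theta_{j,m}^2+\frac{\sigma^2\lambda_j^2\nu_j^2}{|S|}\Big]+\frac4{\eta|S|}\sum_{i\in S}\|f_i-f_m\|^2\\&+\frac{70\sigma^2}{\eta^2}\Big\{\nu_L^2\Big[H_m(S)+\ln_+\frac{\nu_L^2}\Lambda\Big]+\Lambda\Big\}.\end{aligned} \tag{3.4}$$

The first sum bounds the risk of a linear regularization applied to the average of $|S|$ images of $f_m$. The second term is the cost of pooling objects that are only similar. The third is the cost of finding them. Each object may use its own set $S$ and its own filter, and the sets need not form a partition.

**Remark 2 (Corrupted objects).** When $m\in S$, the proof uses nothing about the data outside $S$ except their independence of the data in $S$. The other images need not follow the model (1.2).

### 3.2 The upper bounds for the individual risk

Put
$$\kappa_1=\frac{2r}{2r+2\gamma+1},\qquad\kappa_2=\frac{2r}{2r+2\gamma},$$
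and define
$$\rho_r(N)=\min\Big\{\delta^{2\kappa_1},\ \Big(\frac{\delta^2}N\Big)^{\kappa_1}+\Big(\delta^2\ln\frac{eM}N\Big)^{\kappa_2}\Big\},\qquad \rho_r^{\rm ad}(N)=\rho_r(N)+\Big(\delta^2\ln\frac1\delta\Big)^{\kappa_2}. \tag{3.5}$$

**Theorem 3.** *In the moderately ill-posed case, the following hold for all $M$, all $m\in[M]$ and all $1\le N\le M$.*

*(i) If $\Lambda=\nu_1^2\delta^{-2\gamma/(r+\gamma)}$, then $R(\hat f_m;r,N)\le C\rho_r(N)$.*

*(ii) If $\Lambda=\nu_1^2$, then $R(\hat f_m;r,N)\le C\rho_r^{\rm ad}(N)$ for every $r$ and $\mathcal A$.*

No relation between $M$ and $\delta$ is required. The estimator in (ii) uses none of $r$, $\mathcal A$ and $N$. The next theorem gives its asymptotic constants.

**Theorem 4.** *Let $\Lambda=\nu_1^2$, fix $\eta$, and let $\delta\to0$. The numbers $M$ and $N$ may depend on $\delta$.*

*(i) Consider the moderately ill-posed SVD case, and assume that $\nu_j/j^\gamma$ has a limit. Suppose that either $N=1$ or*
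$$N\ln\frac M{N\delta}=o\Big((N/\delta^2)^{\frac1{2r+2\gamma+1}}\Big). \tag{3.6}$$
*Then*
$$R(\hat f_m;r,N)\le\big[(1+9\eta)(1+2\eta)^{1+\frac1{2\gamma}}+o(1)\big]\,P(\delta/\sqrt N).$$

*(ii) In the severely ill-posed case, for all $M$ and $N$,*
$$R(\hat f_m;r,N)\le(1+9\eta+o(1))\,\mathcal A^2\big[\alpha^{-1}\ln(1/\delta)\big]^{-2r/\beta}.$$

Thus, under (3.6), a class is recovered almost as accurately as if its members were known. The case $N=1$ applies to every object in every population. It says that the worst-case loss from taking part in the procedure is asymptotically a factor $1+O(\eta)$.

### 3.3 The minimax lower bounds for the individual risk

**Theorem 5.** *One always has $R_{\min}(r,N)\ge P(\delta/\sqrt N)$. If $N\le M/2$, the following also hold.*

*(i) In the moderately ill-posed case, $R_{\min}(r,N)\ge c\rho_r(N)$.*

*(ii) In the moderately ill-posed case, fix $r_1>r$ and $C_1<\infty$. There are $c,\delta_0>0$ such that, for $\delta\le\delta_0$ and every estimator $\tilde f_m$,*
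$$R(\tilde f_m;r_1,N)\le C_1\rho_{r_1}^{\rm ad}(N)\quad\Longrightarrow\quad R(\tilde f_m;r,N)\ge c\rho_r^{\rm ad}(N).$$

*(iii) In the severely ill-posed case, as $\delta\to0$,*
$$R_{\min}(r,N)\ge(1-o(1))\,\mathcal A^2\big[\alpha^{-1}\ln(1/\delta)\big]^{-2r/\beta}.$$

The proof uses only populations that lie entirely in $\mathcal S(r,\mathcal A)$. Allowing the other objects to be arbitrary therefore does not change the rate.

Part (ii) shows that the extra term in $\rho^{\rm ad}_r$ cannot be removed. For example, let $M=2N$ and $N\ge\delta^{-1/(r+\gamma)}$. The minimax rate is then $\delta^{2\kappa_2}$, whereas the adaptive rate is $(\delta^2\ln(1/\delta))^{\kappa_2}$. A logarithmic price of this kind is well known in pointwise estimation [3, 14]. Here it appears under the global loss, although there is no such price for a single object, or for the average risk under the common smoothness assumption of [19].

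### 3.4 The advantage of clustering for an individual object

**Corollary 1.** *In the moderately ill-posed case with $N\le M/2$,*
$$\frac{R_{\min}(r,N)}{P(\delta)}\asymp\min\Big\{1,\ N^{-\kappa_1}+\Big(\delta^{\frac2{2r+2\gamma+1}}\ln\frac{eM}N\Big)^{\kappa_2}\Big\}.$$
*As $\delta\to0$, this ratio tends to zero if and only if $N\to\infty$ and $\ln(M/N)=o(\delta^{-2/(2r+2\gamma+1)})$. In the severely ill-posed case with $N\le M/2$, the ratio tends to one.*

A class can therefore benefit even when its share of the population is smaller than every power of $\delta$. The individual bounds also sharpen the average one.

**Corollary 2.** *In the moderately ill-posed case, let the objects form $K$ classes of sizes $N_1,\dots,N_K$. If all of them lie in $\mathcal S(r,\mathcal A)$, the estimator of Theorem 3(i) satisfies*
$$\frac1M\sum_m\mathbb E\|\hat f_m-f_m\|^2\le C\Big(\frac{\delta^2K}M\Big)^{\kappa_1}+C\Big(\delta^2\sum_k\frac{N_k}M\ln\frac{eM}{N_k}\Big)^{\kappa_2}.$$
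*If class $k$ lies in $\mathcal S(r_k,\mathcal A_k)$, the estimator of Theorem 3(ii) recovers each of its members with risk at most $C(r_k,\mathcal A_k)\rho_{r_k}^{\rm ad}(N_k)$.*

The sum over $k$ is at most $\ln(eK)$, so the first bound implies the upper bound (1.1) for $K\ge2$. The second covers classes of different smoothness, a case left open in Remark 2 of [19].

Optimality on average does not by itself give such guarantees. To see this, recall the estimator $\check f_m$ of [19]. Let $n=\lfloor\delta^{-2}\rfloor$, let $Y$ and $E$ be the $n\times M$ matrices from (2.2), and let $\Upsilon=\mathrm{diag}(\nu_1,\dots,\nu_n)$. For $J\subseteq[n]$, the matrix $W_J$ keeps the rows in $J$ and sets the others to zero. For a partition of $[M]$ into $K$ clusters, the projection $\Pi$ averages columns within clusters. The coefficients of $\check f_1,\dots,\check f_M$ are the columns of $W_J\Upsilon Y\Pi$, where $(J,K,\Pi)$ minimizes
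$$\mathrm{Pen}(J,K)-\|W_J\Upsilon Y\Pi\|_F^2. \tag{3.7}$$
For a fixed $\tau>0$, the penalty is
$$\mathrm{Pen}(J,K)=26\sigma^2\Big[2K\sum_{j\in J}\nu_j^2+3\max_{j\in J}\nu_j^2\Big\{M\ln K+|J|\ln\frac{ne}{|J|}+\ln\frac{Mn}{\delta^\tau}\Big\}\Big].$$

**Theorem 6.** *Let $N\le M/2$ and $\delta^\tau\le1/4$. In the moderately ill-posed case,*
$$R(\check f_m;r,N)\ge c\min\{1,(\delta^2M/N)^{\kappa_2}\}.$$
*In both the moderately and the severely ill-posed cases, $R(\check f_m;r,N)\ge c$ whenever $M/N\ge\delta^{-2}$. These bounds hold already for populations of two classes in $\mathcal S(r,\mathcal A)$.*

In the moderately ill-posed case, this estimator is thus worse than no clustering once $M/N\gg\delta^{-2/(2r+2\gamma+1)}$. By Corollary 1, the benefit of clustering lasts until $\ln(M/N)$ reaches that level.

## 4 Conclusions

Up to constants, the accuracy available to an object in a minority class depends on the population only through the size of that class and its share of the whole. One estimator delivers this accuracy to all objects simultaneously. In moderately ill-posed problems, even very rare classes gain. In severely ill-posed problems, no minority class gains in the minimax sense, even in the constant, but none has to lose.

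Two limitations remain. First, we have not determined the minimax rate for a majority class, $N>M/2$. Our upper bounds apply to it but are not always sharp, as the case $N=M$ shows. Second, the first pass uses $2^M-1$ weights, so the estimator establishes what is statistically possible and is not a practical algorithm. The evidence for a computational gap in high-dimensional clustering [10] suggests that polynomial-time methods may not reach $\rho_r(N)$ in all regimes.

## 5 Proofs

### 5.1 Proofs of the oracle inequalities

We use the following form of the bound of Leung and Barron [15]. Its proof is recalled in Section 5.5.

**Lemma 1.** *Let $v\sim\mathcal N(\mu,s^2I_d)$ and $T=4s^2$. For a fixed, finitely supported probability measure $\pi$,*
$$\mathbb E\|\mathrm{Agg}(\pi,v)-\mu\|^2\le-T\,\mathbb E\ln Z(\pi,v)-ds^2. \tag{5.1}$$
*If $\pi\ge q\pi^0$ for some $q>0$ and some probability measure $\pi^0$, then*
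$$\mathbb E\|\mathrm{Agg}(\pi,v)-\mu\|^2\le\int\|g-\mu\|^2\pi^0(dg)+T\ln(1/q). \tag{5.2}$$

We also use the oracle inequality for the James–Stein estimator (see [7]): for every $\lambda\in[0,1]$,
$$\mathbb E\|g_S-\bar\mu_S\|^2\le(1-\lambda)^2\|\bar\mu_S\|^2+\lambda^2ds_S^2+2s_S^2. \tag{5.3}$$
For $d\le2$ this is immediate, since then $g_S=\bar u_S$.

**Proof of Theorem 1.** The initial weights satisfy
$$\sum_Sw_1(S)=\frac12\sum_{k=1}^M\binom Mk^{-1}\le\frac12\Big(1+\frac{M-1}M\Big)\le1.$$
By the definition of $Z(\pi_m,v_m)$, the update (2.4) preserves the total weight of the sets containing $m$. It leaves the other weights unchanged. Hence $w_{M+1}(S)\le1$ for every $S$. Only the steps $i\in S$ affect this weight, so taking logarithms gives
$$\sum_{i\in S}\big[-T\ln Z(\pi_i,v_i)\big]\le\sum_{i\in S}\|v_i-g_S\|^2+T\ln\frac1{w_1(S)}. \tag{5.4}$$
All terms here are nonnegative.

The measure $\pi_i$ is a function of $u_1,\dots,u_M$ and $v_1,\dots,v_{i-1}$, and is therefore independent of $v_i$. Apply (5.1) conditionally, with $s^2=\sigma^2/\eta$. The expectation of the $i$-th term on the left of (5.4) is then at least $\mathbb E\|\tilde\mu_i-\mu_i\|^2+ds^2$. Since $g_S$ is also independent of $v_i$,
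$$\mathbb E\|v_i-g_S\|^2=\mathbb E\|g_S-\mu_i\|^2+ds^2.$$
This proves (3.1).

To prove (3.2), put $N=|S|$, $\ell=\ln(eM/N)\ge1$, and
$$Q=(1-\lambda)^2\|\mu_m\|^2+\frac{\lambda^2\sigma^2d}N,\qquad \Delta=\frac1N\sum_{i\in S}\|\mu_i-\mu_m\|^2.$$
We shall use the inequality
$$\|x+y\|^2\le(1+\eta)\|x\|^2+(1+\eta^{-1})\|y\|^2. \tag{5.5}$$
One has $\|\bar\mu_S-\mu_m\|^2\le\Delta$ and
$$\frac1N\sum_{i\in S}\|g_S-\mu_i\|^2=\|g_S-\bar\mu_S\|^2+\Delta-\|\bar\mu_S-\mu_m\|^2.$$
Apply (5.3), and then apply (5.5) to $\bar\mu_S=\mu_m+(\bar\mu_S-\mu_m)$. Since $(1-2\eta)^{-1}\le1+4\eta$ and $2s_S^2\le4\sigma^2\le T/4$, we obtain
$$\frac1N\sum_{i\in S}\mathbb E\|g_S-\mu_i\|^2\le(1+4\eta)Q+(1+\eta^{-1})\Delta+T/4. \tag{5.6}$$
Together with (3.1), $\ln\binom MN\le N\ell$ and $1/4+\ln2<1$, this yields
$$\frac1N\sum_{i\in S}\mathbb E\|\tilde\mu_i-\mu_i\|^2\le(1+4\eta)Q+(1+\eta^{-1})\Delta+3T\ell. \tag{5.7}$$

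The measure $\pi_m'$ is independent of $v_m'$. Apply (5.2) conditionally, with $\pi^0=N^{-1}\sum_{i\in S}D_{\tilde\mu_i}$ and $q=pN/(2M)$. By (5.5),
$$\mathbb E\|\hat\mu_m-\mu_m\|^2\le\frac{1+\eta}N\sum_{i\in S}\mathbb E\|\tilde\mu_i-\mu_i\|^2+(1+\eta^{-1})\Delta+T\Big(\ell+\ln\frac1p\Big).$$
For $\eta\le1/4$ we have
$$(1+\eta)(1+4\eta)\le1+6\eta,\qquad(2+\eta)(1+\eta^{-1})\le3/\eta,\qquad3(1+\eta)+1\le5.$$
Substituting (5.7) therefore gives (3.2) for $S\ne\{m\}$.

For $S=\{m\}$, apply (5.2) with $\pi^0=D_{g_{\{m\}}}$ and $q=p/2$, and use (5.6) with $\Delta=0$. Finally, (3.3) follows from (5.2) with $\pi^0=D_0$ and $q=1-p$, because $-\ln(1-p)\le2p$. ∎

**Proof of Theorem 2.** For $j\in B_l$ one has $\nu_j^2\le b_l\le(1+\eta)\nu_j^2$. In this block the means are $\mu_i=(\theta_{j,i}/\nu_j)_{j\in B_l}$. The block contributes at most $b_l\,\mathbb E\|\hat\mu_m-\mu_m\|^2$ to the risk. Moreover,
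$$b_l\|\mu_m\|^2\le(1+\eta)\sum_{j\in B_l}\theta_{j,m}^2,\qquad b_l|B_l|\le(1+\eta)\sum_{j\in B_l}\nu_j^2,$$
and the first inequality holds equally for the differences $\mu_i-\mu_m$. The risks of the blocks add up, so dependence between blocks plays no role.

Let $L\in B_k$. Use (3.2) for $l\le k$ and (3.3) for $l>k$. Since $(1+\eta)(1+6\eta)\le1+9\eta$ and $3(1+\eta)\le4$, we obtain the first two terms of (3.4), plus the remainder
$$\frac{20\sigma^2}\eta\sum_{l\le k}b_l\Big[H_m(S)+\ln\frac1{p_l}\Big]+\frac{8\sigma^2}\eta\sum_{l>k}b_lp_l.$$
Summing geometric series gives
$$\sum_{l\le k}b_l\le\frac{(1+\eta)^2}\eta\nu_L^2,\qquad \sum_lb_lp_l=\frac12\sum_{b_l\le\Lambda}b_l+\frac12\sum_{b_l>\Lambda}\frac{\Lambda^2}{b_l}\le\frac{1+\eta}\eta\Lambda.$$
For $l\le k$ we also have $\ln(1/p_l)\le1.2+2\ln_+(\nu_L^2/\Lambda)$. As $H_m(S)\ge1$ and $20\cdot(5/4)^2\cdot2.2<70$, inequality (3.4) follows. The bound is finite, so the series (2.6) converges in $\mathcal H_1$ almost surely. ∎

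### 5.2 Proofs of the upper bounds

Call the filter that equals one up to the end of the block containing $L$, and zero afterwards, the *cut-off at $L$*. Its squared bias on $\mathcal S(r,\mathcal A)$ is at most $\mathcal A^2L^{-2r}$. The last index $L'$ of that block satisfies $\nu_{L'}^2\le(1+\eta)\nu_L^2$, so $L'\le CL$ by (2.3).

**Proof of Theorem 3.** Let $S\ni m$ consist of objects equal to $f_m$. Put $H=H_m(S)$ in case (i), and $H=H_m(S)+\ln(1/\delta)$ in case (ii). In both cases $\delta^2\Lambda\le C\delta^{2\kappa_2}$, and $\ln_+(\nu_L^2/\Lambda)\le CH$ for all $L\le2\delta^{-1/(r+\gamma)}$. For such $L$, Theorem 2 with the cut-off at $L$ gives
$$\mathbb E\|\hat f_m-f_m\|^2\le C\Big\{L^{-2r}+\delta^2L^{2\gamma}\Big(\frac L{|S|}+H\Big)+\delta^{2\kappa_2}\Big\}.$$
If $\delta^2H\le1$, we may take
$$L=\Big\lceil\min\big\{(|S|/\delta^2)^{\frac1{2r+2\gamma+1}},\ (\delta^2H)^{-\frac1{2r+2\gamma}}\big\}\Big\rceil.$$
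This yields
$$\mathbb E\|\hat f_m-f_m\|^2\le C\big\{(\delta^2/|S|)^{\kappa_1}+(\delta^2H)^{\kappa_2}\big\}. \tag{5.8}$$

For $S=\{m\}$ the condition $\delta^2H\le1$ holds, and (5.8) is at most $C\delta^{2\kappa_1}$ because $\kappa_2>\kappa_1$. This bound also shows that (5.8) remains true for sets with $\delta^2H>1$. Taking the smaller of the bounds for $S=\{m\}$ and $|S|=N$ completes the proof. ∎

**Proof of Theorem 4.** (i) Here $\sigma=\delta$. Put $\varepsilon=\delta/\sqrt N$ and
$$V(x)=\sum_j\nu_j^2\big(1-(j/x)^r\big)_+^2.$$
Then $V(x)/x^{2\gamma+1}$ has a positive limit as $x\to\infty$. Pinsker's theorem [18] (see also [4]) states that
$$P(\varepsilon)=(1+o(1))\min_{x>0}\{\mathcal A^2x^{-2r}+\varepsilon^2V(x)\},\qquad\varepsilon\to0.$$
Let $x$ be a minimizer. Then $x\asymp\varepsilon^{-2/(2r+2\gamma+1)}$ and $P(\varepsilon)\asymp\varepsilon^2x^{2\gamma+1}$.

Let $j^-$ be the first index in the block of $j$, and take $\lambda_j=(1-(j^-/x)^r)_+$. Since $1-\lambda_j\le(j/x)^r$, the squared bias is at most $\mathcal A^2x^{-2r}$.

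Put $z=(1+2\eta)^{1/(2\gamma)}$. As $\nu_j^2\le(1+\eta)\nu_{j^-}^2$ and $\nu_j/j^\gamma$ converges, we have $j\le zj^-$ for all large $j$. For these $j$, $\lambda_j\le(1-(j/(zx))^r)_+$. Therefore
$$\sum_j\lambda_j^2\nu_j^2\le V(zx)+O(1)=(z^{2\gamma+1}+o(1))V(x),$$
and Theorem 2 applies with $L=\lceil zx\rceil$ for small $\delta$.

Let $S\ni m$ consist of $N$ objects equal to $f_m$. The last term of (3.4) is at most $C\delta^2x^{2\gamma}(H_m(S)+\ln x)$. It is $o(P(\varepsilon))$ provided that
$$N(H_m(S)+\ln x)=o(x).$$
For $N=1$ this holds because $H_m(S)=1$. Under (3.6) we have $N=o(x)$, so $x^{2r+2\gamma}\le C\delta^{-2}$ and $\ln x\le C\ln(1/\delta)$. The condition then follows from (3.6).

(ii) Fix $a\in(0,1)$. Use $S=\{m\}$ and the cut-off at $L=\lfloor((1-a)\alpha^{-1}\ln(1/\delta))^{1/\beta}\rfloor$. Then $\delta\nu_L\le C\delta^aL^\gamma$. All terms of (3.4) other than the bias are thus bounded by $\delta^{2a}$ times a power of $\ln(1/\delta)$. The bias contributes at most $(1+9\eta)\mathcal A^2L^{-2r}$. Let $\delta\to0$ and then $a\to0$. ∎

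### 5.3 Proof of the minimax lower bounds

**Proof of Theorem 5.** Fix a set of $N$ indices containing $m$. Give these objects a common value in $\mathcal S(r,\mathcal A)$ and set the others to zero. The average of the $N$ images is sufficient, so $R_{\min}(r,N)\ge P(\delta/\sqrt N)$.

(i) For integers $1\le k\le L$ and $N_0\ge1$, and for $\omega\in\{-1,1\}^k$, put
$$h_\omega=t\sum_{j=1}^k\omega_j\phi_{L+j},\qquad t^2=\min\Big\{\frac{\mathcal A^2}{k(2L)^{2r}},\ \frac{\delta^2\nu_L^2}{C_A^2N_0}\Big\}.$$
Every $h_\omega$ lies in $\mathcal S(r,\mathcal A)$. Suppose that $N_0$ fixed objects, including $f_m$, equal $h_\omega$, and that the others do not depend on $\omega$. By (2.1), changing one sign of $\omega$ gives a Kullback–Leibler divergence of at most $2N_0C_A^2t^2/(\delta^2\nu_L^2)\le2$.

By Assouad's lemma [21, Theorem 2.12], any estimator of $\omega$ has, for some $\omega$, an expected number of wrong signs of at least $e^{-2}k/4$. Each wrong sign of a coefficient of $\tilde f_m$ costs at least $t^2$. Hence
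$$\max_\omega\mathbb E_\omega\|\tilde f_m-h_\omega\|^2\ge c\min\{L^{-2r},\ k\delta^2L^{2\gamma}/N_0\}. \tag{5.9}$$

*The error due to estimation.* Take $N_0=N$ and $k=L=\lceil(N/\delta^2)^{1/(2r+2\gamma+1)}\rceil$, and set the other objects to zero. Then (5.9) gives $R_{\min}(r,N)\ge c(\delta^2/N)^{\kappa_1}$.

*The error due to clustering.* Take $N_0=1$ and
$$k=\Big\lfloor\min\big\{\log_2(M/N),\ \delta^{-\frac2{2r+2\gamma+1}}\big\}\Big\rfloor,\qquad L=\big\lceil(k\delta^2)^{-\frac1{2r+2\gamma}}\big\rceil.$$
Then $1\le k\le L$. Among the objects other than $f_m$, place $N-1$ copies of each of the $2^k$ functions $h_\omega$, and set the rest to zero. This is possible because $2^k(N-1)\le M-1$. Whichever $h_\omega$ is assigned to $f_m$, the population lies in $\mathcal F_m(r,N)$. By (5.9),
$$R_{\min}(r,N)\ge c(k\delta^2)^{\kappa_2}\ge c\min\big\{(\delta^2\ln(eM/N))^{\kappa_2},\ \delta^{2\kappa_1}\big\}.$$
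The two bounds together prove (i).

(ii) Put $\zeta=(\delta^2\ln(1/\delta))^{\kappa_2}$. If $\rho_r(N)\ge\zeta$, the claim follows from (i). Assume that $\rho_r(N)<\zeta$.

For small $\delta$ we have $\zeta<\delta^{2\kappa_1}$, so both $(\delta^2/N)^{\kappa_1}$ and $(\delta^2\ln(eM/N))^{\kappa_2}$ are below $\zeta$. The exponents $\kappa_1$ and $\kappa_2$ increase strictly with $r$. Consequently there is $a>0$, depending only on $r$, $r_1$ and $\gamma$, such that for small $\delta$,
$$C_1\rho_{r_1}^{\rm ad}(N)\le\delta^{2a}\zeta. \tag{5.10}$$

We now argue as in Brown and Low [3]. Let
$$L=\big\lceil(\delta^2\ln(1/\delta))^{-\frac1{2r+2\gamma}}\big\rceil,\qquad t^2=\min\Big\{\mathcal A^2L^{-2r},\ \frac{a\delta^2\nu_L^2\ln(1/\delta)}{C_A^2}\Big\}\asymp\zeta,$$
and put $h=t\phi_L$. Let the objects other than $f_m$ be $N-1$ copies of $h$ and $M-N$ zeros. Denote by $\mathbb P_0$ and $\mathbb P_1$ the laws of the data when $f_m=0$ and $f_m=h$. These populations lie in $\mathcal F_m(r_1,N)$ and $\mathcal F_m(r,N)$, respectively, and
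$$\mathbb E_0(d\mathbb P_1/d\mathbb P_0)^2=\exp(\|Ah\|^2/\delta^2)\le\delta^{-a}.$$
By the Cauchy–Schwarz inequality and (5.10),
$$\mathbb E_1\|\tilde f_m\|\le\big(\delta^{-a}\,\mathbb E_0\|\tilde f_m\|^2\big)^{1/2}\le(\delta^a\zeta)^{1/2}\le t/2$$
for small $\delta$. Hence $\mathbb E_1\|\tilde f_m-h\|^2\ge t^2/4\ge c\rho_r^{\rm ad}(N)$.

(iii) Let $L=\lceil(\alpha^{-1}\ln(1/\delta))^{1/\beta}\rceil$ and $h=\mathcal AL^{-r}\phi_L$. Let the other objects be $N-1$ copies of $h$, $N-1$ copies of $-h$, and zeros. Consider the two hypotheses $f_m=\pm h$.

Since $\delta\nu_L\ge\aleph_1$, we have $\|Ah\|/\delta\to0$. The total variation distance between the two laws therefore tends to zero. As $\|g-h\|^2+\|g+h\|^2\ge2\|h\|^2$ for every $g$, the average of the two risks is at least $(1-o(1))\|h\|^2$. ∎

### 5.4 Proofs of the comparisons

**Proof of Corollaries 1 and 2.** In the moderately ill-posed case, Theorem 3(i) and (5.9) with $M=N=1$ give $P(\delta)\asymp\delta^{2\kappa_1}$. Theorems 3(i) and 5(i) give $R_{\min}(r,N)\asymp\rho_r(N)$. Dividing proves the first part of Corollary 1.

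In the severely ill-posed case, combine Theorems 4(ii) and 5(iii) and let $\eta\to0$. Both proofs also apply when $M=N=1$. Thus $R_{\min}(r,N)$ and $P(\delta)$ have the same asymptotic value.

For Corollary 2, apply Theorem 3 to each object. The first bound then follows by averaging and using the concavity of $x^{\kappa_1}$ and $x^{\kappa_2}$. ∎

**Proof of Theorem 6.** Let $L_0$ be the first index with $\nu_{L_0}^2\ge2\nu_1^2$, and take any $L\ge L_0$. Let $N$ objects, including $f_m$, equal $t\phi_L$, where
$$t^2=\min\{\mathcal A^2L^{-2r},\ \sigma^2\nu_L^2M/N\},$$
and let the others be zero. The matrix of true coefficients has squared Frobenius norm at most $Nt^2$.

Let $(J,K,\Pi)$ minimize (3.7). Lemma 1 of [19] states that, on an event $\Omega$ of probability at least $1-\delta^\tau$,
$$\delta^2\|W_J\Upsilon E\Pi\|_F^2\le\mathrm{Pen}(J,K)/26.$$
On $\Omega$, the minimum of (3.7) is therefore at least $\frac{12}{13}\mathrm{Pen}(J,K)-2Nt^2$. It is also at most $\mathrm{Pen}(\{1\},1)$.

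Suppose that $L\in J$ and $K\ge2$. Since $\nu_L^2\ge2\nu_1^2$ and $|J|\ln(ne/|J|)\ge\ln(ne)$,
$$\mathrm{Pen}(J,K)\ge2\,\mathrm{Pen}(\{1\},1)+78\sigma^2\nu_L^2M\ln2.$$
Because $Nt^2\le\sigma^2\nu_L^2M$, this contradicts the two bounds on the minimum. Thus on $\Omega$ either $L\notin J$ or $K=1$.

It follows that, on $\Omega$, the $L$-th coefficient of $\check f_m$ equals either $0$ or
$$\frac{tN}M+\frac{\delta\nu_L}M\sum_{i=1}^ME_{L,i}.$$
The last sum is nonpositive with probability $1/2$. The coefficient is therefore at most $t/2$ with probability at least $1/2-\delta^\tau\ge1/4$, and the risk is at least $t^2/16$.

In the moderately ill-posed case, take $L=\max\{L_0,\lceil(\delta^2M/N)^{-1/(2r+2\gamma)}\rceil\}$ to obtain the first claim. Taking $L=L_0$ gives the second. ∎

### 5.5 Proof of the supplementary statement

**Proof of Lemma 1.** Let $\hat\pi(dg)=e^{-\|v-g\|^2/T}\pi(dg)/Z(\pi,v)$, and let $G(v)=\mathrm{Agg}(\pi,v)$ be its mean. The function $G$ is smooth and bounded, has bounded derivatives, and satisfies
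$$\operatorname{div}G(v)=\frac2T\int\|g-G(v)\|^2\hat\pi(dg).$$
Since $T=4s^2$, Stein's identity gives
$$\mathbb E\|G(v)-\mu\|^2+ds^2=\mathbb E\big[\|G(v)-v\|^2+2s^2\operatorname{div}G(v)\big]=\mathbb E\int\|g-v\|^2\hat\pi(dg).$$
The last integral equals $-T\ln Z(\pi,v)-T\,\mathrm{KL}(\hat\pi\,\|\,\pi)$, which proves (5.1).

If $\pi\ge q\pi^0$, Jensen's inequality gives
$$-T\ln Z(\pi,v)\le T\ln(1/q)+\int\|v-g\|^2\pi^0(dg).$$
Taking expectations and using (5.1) proves (5.2). ∎
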